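# Input-Output Stability of Gradient Descent: A Short Proof by Splitting the Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moalemi and Forbes showed that gradient descent, applied to a function with a sector-bounded gradient, is input-output stable for step sizes up to and including $2/L$. This paper gives a short proof of their theorem that invokes no external result. The output of the feedback loop is written as a nonnegative combination of two signals, and one telescoping inequality bounds both. Both parts of the theorem follow at once, without the positive real lemma or either passivity theorem. The same inequality gives the exact worst-case gain of the loop and covers its gain-scheduled version.

## I. Introduction

An iterative optimization method can be read as a feedback loop, in which computational errors act as exogenous inputs [1]. It is then natural to ask whether inputs of finite energy produce outputs of finite energy.

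For the gradient descent (GD) method with step size $\alpha$ and a gradient in the sector $[m,L]$, this question is answered by Moalemi and Forbes in [2, Theorem 3]. Their proof combines four lemmas with the positive real lemma. It then applies the strong passivity theorem for $\alpha<2/L$ and the weak passivity theorem for $\alpha=2/L$. In [3], their approach is carried over to momentum methods and to $m=0$, with GD restricted to $\alpha<2/L$. Linear convergence rates for GD are derived from the small gain theorem in [4] and from a dissipation inequality in [5]. In [6], linear matrix inequalities (LMIs) are used to bound the incremental gains of algorithms with inputs. Arguments based on strict contraction do not reach $\alpha=2/L$, where the iterates may oscillate forever. No proof of the full theorem other than that of [2] appears to have been given.

This paper proves the theorem directly from the loop equations. The range from $\alpha/2$ to $1/m$ is cut at $1/L$ into two gaps,

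$$
\theta=\frac1L-\frac{\alpha}{2},\qquad \gamma=\frac1m-\frac1L, \tag{1}
$$

and the output is split accordingly as $\gamma\mathbf p+\theta\mathbf q$. The signals $\mathbf p$ and $\mathbf q$ obey the same elementary estimate. At $\alpha=2/L$ the bound on $\mathbf q$ is lost, but $\mathbf q$ then has weight zero in the output, so no second argument is needed. The contributions are:

1. A single self-contained proof of both parts of [2, Theorem 3].
2. The exact worst-case gain $1/m-\alpha/2$ for the second part, read off from the same inequality.

Section II sets up the loop and Section III contains the entire proof. Section IV compares it with earlier arguments and draws consequences, and Section V concludes.

## II. Preliminaries

### A. Notation and Spaces

The Euclidean inner product and norm on $\mathbb R^n$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A signal $\mathbf u$ is a sequence $\mathbf u^0,\mathbf u^1,\ldots$ in $\mathbb R^n$. It belongs to $\ell_2$ if $\|\mathbf u\|_2^2=\sum_{k\ge0}\|\mathbf u^k\|^2$ is finite. Expanding $\|\mathbf b-\mathbf a\|^2\ge0$ gives

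$$
2\langle\mathbf a,\mathbf b-\mathbf a\rangle\le\|\mathbf b\|^2-\|\mathbf a\|^2,\qquad \mathbf a,\mathbf b\in\mathbb R^n. \tag{2}
$$

### B. Function Classes

Let $0<m\le L$. As in [2], the class $\mathcal S_{m,L}$ consists of the continuously differentiable functions $f:\mathbb R^n\to\mathbb R$ that have a unique global minimizer $\mathbf x^*$ and satisfy

$$
\langle\mathbf u,\mathbf y\rangle\ge\frac{mL}{m+L}\|\mathbf u\|^2+\frac1{m+L}\|\mathbf y\|^2,\qquad \mathbf y=\nabla f(\mathbf x^*+\mathbf u), \tag{3}
$$

for every $\mathbf u\in\mathbb R^n$. Convexity is not assumed.

### C. Control Interpretation of Gradient Descent

The GD method is $\mathbf x^{k+1}=\mathbf x^k-\alpha\nabla f(\mathbf x^k)$. Its feedback representation in [2, Fig. 3] has feedthrough $D=\alpha/2$ and inputs $\mathbf r_1$ and $\bar{\mathbf r}_2$. Written as equations, it is

$$
\boldsymbol\xi^{k+1}=\boldsymbol\xi^k+\alpha\mathbf u_1^k,\qquad \mathbf z^k=\boldsymbol\xi^k+D\mathbf u_1^k, \tag{4a}
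$$

$$
\mathbf u_1^k=\mathbf r_1^k-\mathbf y_2^k,\qquad \mathbf u_2^k=\bar{\mathbf r}_2^k+\mathbf z^k+D\mathbf y_2^k, \tag{4b}
$$

$$
\mathbf y_2^k=\nabla f(\mathbf x^*+\mathbf u_2^k). \tag{4c}
$$

The output $\mathbf z$ is the signal called $\mathbf y_1+D\mathbf u_1$ in [2], where $\mathbf y_1=\boldsymbol\xi$. Substitution gives $\mathbf u_2=\boldsymbol\xi+D\mathbf r_1+\bar{\mathbf r}_2$, so the inputs and $\boldsymbol\xi^0$ determine all signals uniquely. With zero inputs, (4) is the GD method in the variable $\boldsymbol\xi^k=\mathbf x^k-\mathbf x^*$.

## III. Main Contribution

The sector bound is first put in a form that does not involve the step size.

**Lemma 1.** *If $\mathbf u,\mathbf y\in\mathbb R^n$ satisfy the inequality in (3), then there is a $\mathbf p\in\mathbb R^n$ with*

$$
\mathbf u=\mathbf y/L+\gamma\mathbf p,\qquad \langle\mathbf p,\mathbf y\rangle\ge\|\mathbf p\|^2 .
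$$

*Proof.* After multiplication by $(m+L)/(mL)$, the inequality factors as

$$
\langle\mathbf u-\mathbf y/L,\ \mathbf y/m-\mathbf u\rangle\ge0 .
$$

If $\gamma>0$, set $\mathbf p=(\mathbf u-\mathbf y/L)/\gamma$, and this reads $\gamma^2\langle\mathbf p,\mathbf y-\mathbf p\rangle\ge0$. If $\gamma=0$, it forces $\mathbf u=\mathbf y/L$, and $\mathbf p=\mathbf 0$ serves. ∎

The following is [2, Theorem 3], except that the hypothesis $m<L$ is not needed in part ii).

**Theorem 1.** *Let $f\in\mathcal S_{m,L}$ with $0<m\le L$, and let the loop (4), with $D=\alpha/2$, start from any $\boldsymbol\xi^0\in\mathbb R^n$.*

*i) If $0<\alpha<2/L$ and $\mathbf r_1,\bar{\mathbf r}_2\in\ell_2$, then $\mathbf z\in\ell_2$ and $\mathbf y_2\in\ell_2$.*

*ii) If $0<\alpha\le2/L$, $\mathbf r_1\in\ell_2$, and $\bar{\mathbf r}_2=\mathbf 0$, then $\mathbf z\in\ell_2$.*

*Proof.* In both cases $\gamma,\theta\ge0$ and $\bar{\mathbf r}_2=\theta\mathbf d$ for some $\mathbf d\in\ell_2$: take $\mathbf d=\bar{\mathbf r}_2/\theta$ in i) and $\mathbf d=\mathbf 0$ in ii). Let $\mathbf p^k$ be given by Lemma 1 for the pair $(\mathbf u_2^k,\mathbf y_2^k)$, and let $\mathbf q=\mathbf y_2-\mathbf d$. By (4b),

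$$
\mathbf z=\mathbf u_2-D\mathbf y_2-\theta\mathbf d=\gamma\mathbf p+\theta\mathbf q. \tag{5}
$$

With all signals on the right evaluated at time $k$,

$$
\begin{aligned}
\frac{\|\boldsymbol\xi^{k+1}\|^2-\|\boldsymbol\xi^k\|^2}{\alpha}
&=2\langle\mathbf z,\mathbf u_1\rangle &&\text{by (4a)}\\
&=2\gamma\langle\mathbf p,\mathbf r_1-\mathbf y_2\rangle+2\theta\langle\mathbf q,\mathbf r_1-\mathbf y_2\rangle &&\text{by (4b), (5)}\\
&\le2\gamma\langle\mathbf p,\mathbf r_1-\mathbf p\rangle+2\theta\langle\mathbf q,(\mathbf r_1-\mathbf d)-\mathbf q\rangle &&\text{by Lemma 1}\\
&\le\gamma\big(\|\mathbf r_1\|^2-\|\mathbf p\|^2\big)+\theta\big(\|\mathbf r_1-\mathbf d\|^2-\|\mathbf q\|^2\big) &&\text{by (2).}
\end{aligned}
$$

Summing over $k<T$, discarding $\|\boldsymbol\xi^T\|^2\ge0$, and letting $T\to\infty$ gives

$$
\sum_{k\ge0}\big(\gamma\|\mathbf p^k\|^2+\theta\|\mathbf q^k\|^2\big)\le\frac{\|\boldsymbol\xi^0\|^2}{\alpha}+\gamma\|\mathbf r_1\|_2^2+\theta\|\mathbf r_1-\mathbf d\|_2^2<\infty. \tag{6}
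$$

Hence $\gamma\mathbf p$ and $\theta\mathbf q$ lie in $\ell_2$, and so does their sum $\mathbf z$. In case i), $\theta>0$, so also $\mathbf y_2=\mathbf q+\mathbf d\in\ell_2$. ∎

## IV. Discussion and Extensions

Table I lists what replaces each step of the original proof.

**Table I. Ingredients of the two proofs**

| Step | In [2] | Here |
|---|---|---|
| Controller | Positive real lemma, equivalence of positive realness and passivity, and an LMI solved by a Schur complement (Lemma 2) | Expansion of $\Vert\boldsymbol\xi+\alpha\mathbf u_1\Vert^2$ |
| Gradient | Passivity indices computed as rational functions of $D$, with signs found by root location (Lemmas 3 and 4) | One factorization, independent of $D$ |
| Step size $2/L$ | A separate lemma (Lemma 5) | No additional step |
| Closing the loop | Strong and weak passivity theorems | Inequality (2) and one sum |

The saving comes from where the sector bound is applied. In [2], it is rewritten in terms of $\mathbf u_2-D\mathbf y_2$, which mixes $D$, $m$, and $L$ in every coefficient. Here it is applied to $\mathbf u_2-\mathbf y_2/L$, so the step size enters (5) only through the weight $\theta$. The hypotheses of i) and ii) then become one condition, $\bar{\mathbf r}_2=\theta\mathbf d$ with $\mathbf d\in\ell_2$.

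The proof is still an energy argument, and its individual tools are classical.

- The storage function $\|\boldsymbol\xi\|^2/\alpha$ is the solution of the LMI in [2, Lemma 2]. Up to scale, it is the usual Lyapunov function for GD [5], [7, Theorem 2.1.15].
- Subtracting $\mathbf y_2/L$ from the input is a standard transformation in absolute stability [8].
- Absorbing cross terms as in (2) is the usual last step in proofs of passivity theorems [9].
- The number $\theta$ appears as a passivity index for $m=0$ in [3, Lemma 1].

What this paper adds is the splitting (5), which lets one estimate prove the whole theorem.

### A. Interpretation of Input-Output Stability

By (4a), $\mathbf z^k=(\boldsymbol\xi^k+\boldsymbol\xi^{k+1})/2$. With zero inputs, Theorem 1 therefore shows that the midpoints of consecutive GD iterates converge to $\mathbf x^*$ for all $\alpha\in(0,2/L]$. For $\alpha<2/L$ the iterates converge too, because $\boldsymbol\xi=\mathbf z+D\mathbf y_2\in\ell_2$. These are the convergence statements of [2, Section IV-A]. The behavior at $\alpha=2/L$ parallels that of the Peaceman–Rachford method under strong monotonicity [10, Section 6.4.2].

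Part i) alone can also be deduced from the contraction factor $\max\{|1-\alpha m|,|1-\alpha L|\}$ of [5, Section 6]. That route bounds $\boldsymbol\xi$ in $\ell_2$, and so cannot prove part ii). Indeed, for $f(\mathbf x)=L\|\mathbf x\|^2/2$, $\alpha=2/L$, and zero inputs, one has $\boldsymbol\xi^k=(-1)^k\boldsymbol\xi^0$.

The short proof also loses nothing in the gain from $\mathbf r_1$ to $\mathbf z$.

**Corollary 1.** *Under the hypotheses of Theorem 1-ii), with $\mu=1/m-\alpha/2$,*

$$
\|\mathbf z\|_2^2\le\frac{\mu}{\alpha}\|\boldsymbol\xi^0\|^2+\mu^2\|\mathbf r_1\|_2^2 .
$$

*For each $\alpha\in(0,2/L]$, the coefficient $\mu^2$ is the smallest that is valid on all of $\mathcal S_{m,L}$.*

*Proof.* By (5) and the Cauchy–Schwarz inequality,

$$
\|\mathbf z^k\|^2\le(\gamma+\theta)\big(\gamma\|\mathbf p^k\|^2+\theta\|\mathbf q^k\|^2\big). \tag{7}
$$

Since $\gamma+\theta=\mu$, the bound follows from (6) with $\mathbf d=\mathbf 0$.

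Sharpness is trivial if $\mu=0$, so let $\mu>0$, which gives $|1-\alpha m|<1$. Take $f(\mathbf x)=m\|\mathbf x\|^2/2$ and $\boldsymbol\xi^0=\mathbf 0$. Let $\mathbf r_1^k$ equal a fixed unit vector $\mathbf v$ for $k<T$ and vanish afterwards. Then $\boldsymbol\xi^{k+1}=(1-\alpha m)\boldsymbol\xi^k+\alpha m\mu\mathbf v$ for $k<T$, so

$$
\boldsymbol\xi^k=\big(1-(1-\alpha m)^k\big)\mu\mathbf v,\qquad k\le T.
$$

The midpoints $\mathbf z^k$, $k<T$, thus approach $\mu\mathbf v$ geometrically, while $\|\mathbf r_1\|_2^2=T$. Hence $\liminf_{T\to\infty}\|\mathbf z\|_2^2/\|\mathbf r_1\|_2^2\ge\mu^2$. ∎

### B. Extension to Time-Varying Step Sizes

The gain-scheduled controller of [2, Section IV-B], with its smallest admissible feedthrough, replaces (4a) by

$$
\boldsymbol\xi^{k+1}=\boldsymbol\xi^k+s_k\mathbf u_1^k,\qquad \mathbf z^k=s_k\boldsymbol\xi^k+D_k\mathbf u_1^k,\qquad D_k=s_k^2/2,
$$

and $D$ by $D_k$ in (4b). Suppose that $s_k^2\le2/L$ for all $k$, that $\mathbf r_1\in\ell_2$, and that $\bar{\mathbf r}_2=\mathbf 0$.

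Now $\|\boldsymbol\xi^{k+1}\|^2-\|\boldsymbol\xi^k\|^2=2\langle\mathbf z^k,\mathbf u_1^k\rangle$. The estimate of this inner product in Theorem 1 involves only time $k$, so it holds with $\theta_k=1/L-D_k\ge0$ and $\mathbf d=\mathbf 0$. Summing it, and using (7) with $\gamma+\theta_k\le1/m$, gives

$$
\|\mathbf z\|_2^2\le\frac1m\|\boldsymbol\xi^0\|^2+\frac1{m^2}\|\mathbf r_1\|_2^2 .
$$

This is the stability statement of [2, Section IV-B], with a bound that is independent of the schedule.

## V. Closing Remarks

The input-output stability theorem of [2] follows from one factorization of the sector bound and one telescoping sum. Once the output is split with the weights $1/m-1/L$ and $1/L-\alpha/2$, the step size $2/L$ is simply the case in which the second weight vanishes. The same computation determines the worst-case gain and applies to the gain-scheduled loop.

## References

[1] L. Lessard, B. Recht, and A. Packard, "Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints," *SIAM Journal on Optimization*, vol. 26, no. 1, pp. 57–95, 2016.

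[2] S. Moalemi and J. R. Forbes, "Input-Output Stability of Gradient Descent: A Discrete-Time Passivity-Based Approach," *American Control Conference*, pp. 924–929, 2025. Numbering follows arXiv:2411.16074.

[3] S. Moalemi and J. R. Forbes, "A Passivity-Based Analysis of First-Order Momentum-Based Methods," arXiv:2608.05492, 2026.

[4] B. Hu and L. Lessard, "Control Interpretations for First-Order Optimization Methods," *American Control Conference*, pp. 3114–3119, 2017.

[5] L. Lessard, "The Analysis of Optimization Algorithms: A Dissipativity Approach," *IEEE Control Systems Magazine*, vol. 42, no. 3, pp. 58–72, 2022. Numbering follows arXiv:2205.14264.

[6] J. Eising and F. Dörfler, "On Analysis of Open Optimization Algorithms," arXiv:2411.18219, 2024.

[7] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[8] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

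[9] A. van der Schaft, *$L_2$-Gain and Passivity Techniques in Nonlinear Control*, 3rd ed. Springer, 2017.

[10] P. L. Combettes, "The Geometry of Monotone Operator Splitting Methods," arXiv:2310.08443, 2023.
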